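\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{What a bounded window reveals about tail dependence in mixture models for spatiotemporal extremes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixture models for extremes add independent processes with exponential margins, and the largest weight decides between asymptotic dependence and independence. We find which weights can be learned when the margins are unknown and a bounded window is sampled infinitely densely. Consider a sum of two or more Gaussian, Brown--Resnick or inverted Brown--Resnick components, with regular variograms of indices in $(0,2)$, seen through an unknown smooth increasing transformation. An arbitrarily short piece of one path determines the number and types of the components, and the ratios of all weights except those of inverted components. No finite number of replicates determines an inverted weight. For the four-component spatiotemporal model of Li, Hector, Reich and Majumder, with positive weights, we allow censoring and arbitrary site-specific margins. From the ranks of one season we reconstruct every dependence parameter but one. The remaining parameter separates asymptotic independence from the three dependent regimes. Resolving a relative gap $\varepsilon$ in it requires of order $1/(M\varepsilon^2)$ seasons under any design, where $M$ is the size of the window in units of the dependence ranges. This order suffices under dense sampling.
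\end{abstract}

\section{Introduction}\label{s:intro}

The risk of a regional flood depends on whether very high flows tend to occur together, at different gauges and on different days. The models used for such questions fall into two classes. In asymptotically dependent models, such as max-stable processes, extremes keep coinciding however rare they become. In asymptotically independent models, such as Gaussian and inverted max-stable processes \citep{WT12}, they eventually stop coinciding. The two classes extrapolate very differently, and records are short.

Additive mixtures were designed to leave the choice of class to the data. \citet{HW19} add a common exponential factor to an asymptotically independent field. \citet{MRS24} replace the factor by a max-stable process, and \citet{DG25} let it vary in time. \citet{Li26} use four components, so that one family contains asymptotic dependence in space and time, in space alone, in time alone, and in neither. In these models the regime is read from the largest weight. Their likelihoods are difficult or intractable, and the evidence that the weights can be estimated comes mainly from simulation.

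A record cannot be lengthened at will, but it can be sampled more densely. It is therefore important to know whether resolution in space and time can replace additional years. For Gaussian covariance models, questions of this kind are settled by the theory of equivalent measures \citep{IR78,Stein99}. The best-known example is due to \citet{Zhang04}: in up to three dimensions, a bounded window determines only one combination of the Mat\'ern variance and range. For extremes, the closest results concern a single Brown--Resnick process with known margins. \citet{Robert20} studies its power variations, and \citet{CR22} estimate its variogram parameters from one realization. \citet{CW04} estimate the roughness of one Gaussian field seen through an unknown transformation. None of these settings has competing components or a choice of regime.

In an additive mixture no component is ever seen alone, and unknown margins hide the scale on which the components are added. Signal processing calls this a post-nonlinear mixture \citep{TJ99}. That work, and nonlinear separation results such as those of \citet{Levin08} and \citet{SO23}, use at least as many observed coordinates as sources. We have one coordinate and any number of sources.

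\paragraph{Our contributions:} We show that the answer depends on the type of component.

First, we treat sums of at least two Gaussian, Brown--Resnick and inverted Brown--Resnick components with regular variograms of indices in $(0,2)$, under an unknown smooth marginal transformation. Any piece of one path determines the relative weights of the Gaussian and max-stable components, in the sense that different values give mutually singular laws (Theorem \ref{t:general}). Thus the regime of the model of \citet{MRS24}, without nugget and with indices below two, is determined by one realization that need not contain an extreme value.

Second, for the model of \citet{Li26} with positive weights, we give an explicit reconstruction from the censored ranks of one densely observed season (Theorem \ref{t:four}). It needs no assumption on the margins beyond continuity, and it reduces inference on the dependence parameters to a one-parameter scale family.

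Third, we bound the information about the weight of any continuous inverted max-stable component, uniformly over designs in a compact window (Theorem \ref{t:info}). For the four-component model with unknown margins, this gives the exact order of the number of seasons needed to decide between asymptotic dependence and independence under dense sampling (Theorem \ref{t:seasons}).

Our starting point is that the quadratic variation of a path is a new observable, which has quadratic variations of its own. This idea comes from noise-free filtering \citep{JL97,CKX09}, and the spanning condition we use is analogous to the observability condition of \citet{HK77}. The main new step is to show that these iterated variations separate the components and undo the marginal transformation.

Section \ref{s:background} fixes notation. Section \ref{s:model} states the identification results, Section \ref{s:estimation} treats the choice of regime, and Section \ref{s:discussion} discusses limitations. The proofs are in the appendices.

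\section{Background}\label{s:background}

\subsection{$\chi$-coefficient and the dominant weight}\label{s:chi}

For two variables with a common continuous margin, let $\chi_q$ be the probability that one exceeds its $q$ quantile given that the other does. We call the pair asymptotically independent if $\chi_q\to0$ as $q\to1$, and asymptotically dependent if $\liminf\chi_q>0$.

Let $X=\sum_k\lambda_kR_k$, where the $R_k$ are independent processes with standard exponential margins. Suppose that $\lambda_j$ is the unique largest weight, and that at a given pair of points $R_j$ has limiting coefficient $\chi$. Then $X$ is in the same class as $R_j$ at that pair. This follows from the standard argument of \citet{Breiman65}; see also \citet{EOW19}. Indeed, $B=X/\lambda_j-R_j$ satisfies $Ee^{B}<\infty$. Taking minima and maxima over the two points,
\[
\min R_j+\min B\le \min X/\lambda_j\le\min R_j+\max B .
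\]
By dominated convergence, all limit points of $\chi_q$ for $X$ lie between $\chi Ee^{\min B}/Ee^B$ and $\chi Ee^{\max B}/Ee^B$.

\subsection{Gaussian, max-stable and inverted max-stable components}\label{s:components}

Let $V$ be a nonnegative continuous process on a compact domain, with $EV(x)=1$ and $E\sup V<\infty$. Let $V_i$ be independent copies of $V$, and let $T_i$ be the points of an independent unit-rate Poisson process on $(0,\infty)$. Then
\begin{equation}\label{e:spectral}
\eta(x)=\max_i V_i(x)/T_i
\end{equation}
is max-stable with unit Fr\'echet margins, and $1/\eta$ is inverted max-stable with standard exponential margins. The Brown--Resnick process has $V=\exp(B-\gamma)$, where $B$ is a centered Gaussian process with stationary increments, semivariogram $\gamma$ and $B(0)=0$. It is stationary, and its law depends only on $\gamma$ \citep{KSH09}.

We call a semivariogram on $[0,1]$ \emph{regular}, with index $\alpha\in(0,2)$ and scale $\sigma>0$, if it is twice continuously differentiable on $(0,1]$ and
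\begin{equation}\label{e:regular}
2\gamma(h)\sim\sigma^2h^\alpha,\qquad \gamma''(h)=O(h^{\alpha-2}),\qquad h\downarrow0 .
\end{equation}
Power and powered exponential semivariograms with exponent below two are regular.

A \emph{component} is a continuous process $R=\phi(Z)$ on $[0,1]$, with a regular semivariogram, of one of three types:
\begin{center}
\begin{tabular}{lll}
Type & $Z$ & $\phi(z)$\\ \hline
Gaussian & stationary standard Gaussian & $\phi_G(z)=-\log\{1-\Phi(z)\}$\\
max-stable & $\log\eta$, with $\eta$ Brown--Resnick & $\phi_M(z)=-\log\{1-\exp(-e^{-z})\}$\\
inverted & $-\log\eta$, with $\eta$ Brown--Resnick & $\phi_I(z)=e^z$
\end{tabular}
\end{center}
Each has standard exponential margins. The interval may represent time at one site, or a transect in space.

\subsection{Equivalent and singular laws}

A feature of a model is \emph{microergodic} if models that differ in it give mutually singular laws to the data on a bounded window \citep{Stein99}. Two such models can be told apart with error probabilities tending to zero as the sampling grid is refined. If two laws are equivalent, that is, mutually absolutely continuous, then no test separates them without error, even from the complete path.

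\section{Mixture models on a bounded window}\label{s:model}

\subsection{General mixtures}

A \emph{mixture} is a sum $X=\sum_{k=1}^K\lambda_kR_k$ of independent components with positive weights. Types may be repeated, and the indices and scales may differ. A \emph{smooth transformation} is a $C^\infty$ function with positive derivative, defined on an open interval containing the values to which it is applied.

\begin{theorem}\label{t:general}
Let $X=\sum_{k=1}^K\lambda_kR_k$ and $\tilde X=\sum_{k=1}^{\tilde K}\tilde\lambda_k\tilde R_k$ be mixtures on one probability space, with any joint law and with $K\ge2$. The following holds almost surely. If $\tilde X=\psi(X)$ on some interval for some smooth transformation $\psi$, then $K=\tilde K$ and the components can be numbered so that:
\begin{enumerate}
\item[(a)] $R_k$ and $\tilde R_k$ have the same type, index and scale, for every $k$;
\item[(b)] for some $a>0$, $\tilde\lambda_k=a\lambda_k$ for every component that is not inverted.
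\end{enumerate}
If the components within each mixture share one index, the same conclusion follows from $\tilde X(t)=\psi\{X(t),t\}$, where $\psi$ is $C^\infty$ with positive derivative in its first argument.
\end{theorem}

\begin{corollary}\label{c:singular}
Let $Y=G(X)$ and $\tilde Y=\tilde G(\tilde X)$, where $G$ and $\tilde G$ are smooth transformations and $K\ge2$. If the conclusion of Theorem \ref{t:general} fails for the two mixtures, then the laws of $Y$ and $\tilde Y$ are mutually singular on every interval.
\end{corollary}

Both are proved in Appendix A. The condition $K\ge2$ is needed because a single weight is absorbed by $G$. Since any interval will do, the corollary also applies to data censored below a threshold, on the event that the threshold is exceeded. The last part of the theorem allows margins that vary smoothly with location or date.

The model of \citet{MRS24} is $\delta R+(1-\delta)W$, with $R$ max-stable and $W$ Gaussian. When it has no nugget and its indices are below two, Corollary \ref{c:singular} shows that $\delta\in(0,1)$ is microergodic. So is its regime, which by Section \ref{s:chi} is given by the sign of $\delta-1/2$. Theorem \ref{t:info} below shows that the exception for inverted components in (b) cannot be removed.

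\subsection{The four-component spatiotemporal model}\label{s:four}

For $s\in[0,1]^2$ and $t\in[0,1]$, the model of \citet{Li26} is
\begin{equation}\label{e:four}
X(s,t)=\lambda_1R_{ST}(s,t)+\lambda_2R_S(s,t)+\lambda_3R_T(s,t)+\lambda_4W(s,t).
\end{equation}
The four processes are independent with standard exponential margins, and we take the weights to be positive with sum one. Put
\[
\gamma(h_S,h_T)=(h_S/\rho_S)^\alpha+(h_T/\rho_T)^\alpha,\qquad 0<\alpha<2 .
\]
Up to marginal transformation, the processes are as follows.
\begin{itemize}
\item $R_{ST}$ is Brown--Resnick with semivariogram $\gamma$ or $1-e^{-\gamma}$. Li et al.\ specify it through the correlation $e^{-\gamma}$, and our results hold under either reading.
\item The fields $R_S(\cdot,t)$ are Brown--Resnick with semivariogram $\gamma(\cdot,0)$, independently over $t$.
\item The series $R_T(s,\cdot)$ are Brown--Resnick with semivariogram $\gamma(0,\cdot)$, independently over $s$.
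\item $W$ is inverted Brown--Resnick with semivariogram $\gamma$.
\end{itemize}
Li et al.\ fix $\alpha=1$, whereas we treat it as unknown. We split the dependence parameters into
\[
\vartheta=(\lambda_1/\lambda_2,\ \lambda_3/\lambda_2,\ \rho_S,\ \rho_T,\ \alpha)
\qquad\text{and}\qquad
\kappa=\frac{\lambda_4}{\max(\lambda_1,\lambda_2,\lambda_3)} .
\]
Suppose that the largest weight is unique. By Section \ref{s:chi}, all pairs are asymptotically independent when $\kappa>1$. When $\kappa<1$ there is spatiotemporal, spatial or temporal asymptotic dependence, and $\vartheta$ says which.

We observe independent seasons $Y_i(s,t)=G_s\{X_i(s,t)\}$, $i=1,\dots,n$. The functions $G_s$ are strictly increasing, unknown, and unrelated from one site to another. The \emph{dense design} consists of all $(s,t)$ with dyadic rational coordinates, and is the limit of successively halved grids. The \emph{censored ranks} of a season are the within-site comparisons
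\begin{equation}\label{e:ranks}
\mathbf 1\big[\max\{X(s,t),u_s\}>\max\{X(s,t'),u_s\}\big].
\end{equation}
They can be computed from $Y$ censored at the thresholds $G_s(u_s)$. The levels $u_s$ are arbitrary finite numbers, which may depend on the data.

\begin{theorem}\label{t:four}
Under \eqref{e:four}, there are Borel functions of the censored ranks of one season on the dense design that almost surely equal
\begin{enumerate}
\item[(a)] the parameter $\vartheta$;
\item[(b)] the values of $R_{ST}$, $R_T$ and $\kappa W$ at every design point, censored or not.
\end{enumerate}
These functions do not depend on the parameters, the margins or the thresholds.
\end{theorem}

The proof is in Appendix B. One season therefore reduces the four regimes to two, without error. To see what is left, write
\begin{equation}\label{e:reduction}
X/\max(\lambda_1,\lambda_2,\lambda_3)=A+\kappa W ,
\end{equation}
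where $A$ is independent of $W$ and has a law depending only on $\vartheta$. Given $\vartheta$ and $\kappa W_1,\dots,\kappa W_n$, the ranks can be simulated without knowing $\kappa$. By Theorem \ref{t:four}, these quantities can in turn be computed from the ranks. Observing the ranks on the dense design is thus the same statistical experiment as observing $\vartheta$ and a sample from the scale family $\kappa W$.

\section{Estimation of the regime}\label{s:estimation}

\subsection{Information about an inverted weight}

The next result makes no parametric assumption. We write $\mathrm{KL}$ for the Kullback--Leibler divergence.

\begin{theorem}\label{t:info}
Let $W=1/\eta$, with $\eta$ as in \eqref{e:spectral} on a compact set $\mathcal D\subset\R^d$, and let $A$ be any process independent of $W$. With $V$ independent of $W$, define
\[
\mathcal I(\mathcal D)=E\sup_{x\in\mathcal D}W(x)V(x).
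\]
Then $\mathcal I(\mathcal D)<\infty$. Let $P_\kappa$ be the law of any statistic of $n$ independent copies of $A+\kappa W$, observed on any finite or countable subset of $\mathcal D$. For $\kappa,\tilde\kappa>0$ and $r=\kappa/\tilde\kappa$,
\begin{equation}\label{e:kl}
\mathrm{KL}(P_\kappa\,\|\,P_{\tilde\kappa})\le n\,\mathcal I(\mathcal D)\,(r-1-\log r).
\end{equation}
In particular, the laws $P_\kappa$, $\kappa>0$, are all equivalent.
\end{theorem}

The proof, in Appendix C, uses the distribution of extremal functions due to \citet{DE13}. It shows that for a finite domain, $\mathcal I$ is the expected number of terms in \eqref{e:spectral} that attain the maximum somewhere. Such counts also govern the cost of exact simulation \citep{OSZ18}.

The statistic may involve marginal transformation, censoring and ranking. Theorems \ref{t:four} and \ref{t:info} therefore give a complete classification for model \eqref{e:four}. On the dense design, with any finite number of seasons, the laws of the uncensored ranks under two parameter values are equivalent if the values share $\vartheta$, and are singular otherwise.

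The choice $V\equiv1$ makes $W$ a common exponential factor, as in \citet{HW19}. There $\mathcal I=1$, whatever the size of the network.

\subsection{The number of seasons needed}

We measure the window in units of the ranges by
\[
M=\lceil1/\rho_S\rceil^2\,\lceil1/\rho_T\rceil .
\]
The unit cube contains a rectangular lattice of $M$ points with spacings $\rho_S$, $\rho_S$ and $\rho_T$, starting at the origin. By Theorem \ref{t:four} and continuity, the censored ranks determine this lattice and the values of $\kappa W_i$ on it. Let $\hat\kappa$ be the average of these $nM$ values.

Consider testing $\kappa\le1-\varepsilon$ against $\kappa\ge1+\varepsilon$, with $\vartheta$ fixed. The \emph{risk} of a test is the sum of its two error probabilities, each maximized over the permitted $\kappa$ and over the functions $G_s$.

\begin{theorem}\label{t:seasons}
Under \eqref{e:four} there are finite constants $c_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that for all $n\ge1$ and $0<\varepsilon\le1/2$:
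\begin{enumerate}
\item[(a)] on any finite or countable design in the unit cube, every test has risk at least $1-\varepsilon\sqrt{c_\alpha nM}$, even if $\vartheta$ is known and nothing is censored;
\item[(b)] on the dense design, $\hat\kappa$ is unbiased with $\mathrm{Var}(\hat\kappa/\kappa)\le C_\alpha/(nM)$, and the test that compares $\hat\kappa$ with one has risk at most $4C_\alpha/(nM\varepsilon^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. The law of $\hat\kappa/\kappa$ depends only on $n$ and the recovered values of $\rho_S$, $\rho_T$ and $\alpha$. Its quantiles therefore give confidence intervals for $\kappa$ that are valid for every $n$.

\subsection{The role of the marginal model}

The distribution of a rank test does not depend on the margins, so Theorem \ref{t:seasons}(a) applies to rank tests under any marginal model. A procedure that relies on an exact parametric margin can escape the bound.

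\begin{proposition}\label{p:gpd}
Consider two models of the form \eqref{e:four}. Suppose that at one given design site, both margins are exactly generalized Pareto above some threshold, with possibly different parameters. If the values of $\kappa$ differ, then the laws of one season of $Y$ on the dense design are mutually singular.
\end{proposition}

The proof is in Appendix D. Information about $\kappa$ beyond \eqref{e:kl} is therefore available, but only through assumptions on the margins.

\section{Discussion}\label{s:discussion}

Gaussian and inverted max-stable processes are often treated as interchangeable ways of adding asymptotic independence to a mixture. For inference on a bounded window with unknown margins, they behave differently. When a Brown--Resnick component is mixed with a Gaussian one, as in Corollary \ref{c:singular}, the regime is microergodic. When it is mixed with an inverted one, certainty about the regime requires more seasons or a larger window.

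The identification results should be read with care. They use the way in which local roughness changes with the level of each component, and so they depend on the exact form of the functions $\phi$. A confident choice of regime from dense data need not reflect any observed joint extremes. This suggests checking the fit at small lags before trusting such a choice.

Our positive results concern the limit of dense sampling. We give no rates on finite grids, and we do not propose iterated quadratic variations as a practical estimator. The lower bounds, in contrast, hold for every finite network. Theorem \ref{t:general} excludes differentiable components, nuggets and non-smooth transformations. Theorem \ref{t:four} uses the independence of $R_S$ over time and of $R_T$ over space at arbitrarily small lags. Finding the grid size at which \eqref{e:kl} is nearly attained would be a useful next step for network design.

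\clearpage
\section*{Appendix A -- Proof of Theorem \ref{t:general}}

Time intervals are compact and have positive length. Put $U_k=Z_k/\sigma_k$ and $g_k(u)=\lambda_k\phi_k(\sigma_ku)$, so that $X=\sum_kg_k(U_k)$. We call a function of the form $\lambda\phi(\sigma\,\cdot)$ a \emph{link}. Every link $g$ is an analytic bijection from $\R$ onto $(0,\infty)$, with $g'>0$ and $g'(u)\to0$ as $u\to-\infty$.

\subsection*{Quadratic variations}

For continuous functions $v$ and $w$ on an interval $I$, write $[v,w]_\beta=q$ if $q$ is continuous and, for every subinterval $J$ of $I$,
\begin{equation}\label{e:bracket}
2^{\nu(\beta-1)}\sum\Delta v\,\Delta w\longrightarrow\int_Jq(t)\,dt,\qquad\nu\to\infty .
\end{equation}
The sum is over increments across the dyadic intervals of length $2^{-\nu}$ in $J$. The function $q$ depends only on the two paths. The following lemma combines the argument of \citet{Gladyshev61} with a pathwise chain rule in the manner of \citet{Follmer81}.

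\begin{lemma}\label{l:chain}
The following holds almost surely. Let $U$ be the vector of the $U_k$ that have a given index $\alpha$, and let $m$ be the sum of the terms $g_k(U_k)$ of larger index. Let $F(u,m,t)$ and $H(u,m,t)$ be any functions that are smooth near the path of $(U,m,t)$ over an interval. Then, along that path,
\[
[F,H]_\alpha=\nabla_uF\cdot\nabla_uH,\qquad [F,H]_\beta=0\quad\text{for }\beta<\alpha .
\]
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be independent centered Gaussian processes with stationary increments and regular semivariograms of index $\alpha$. By \eqref{e:regular}, the $i$th and $j$th increments of either process have covariance $O\{2^{-\nu\alpha}(1+|i-j|)^{\alpha-2}\}$. For the pairs $(B,B)$ and $(B,B')$, the left side of \eqref{e:bracket} with $\beta=\alpha$ thus has variance at most
\[
C\,2^{-2\nu}\sum_{i,j\le2^\nu}(1+|i-j|)^{2\alpha-4}.
\]
This decreases geometrically because $\alpha<2$. The means converge to $\sigma^2|J|$ and $0$. The Borel--Cantelli lemma gives almost sure convergence for $J$ with dyadic endpoints. Monotonicity and the Cauchy--Schwarz inequality extend it to all $J$. Subtracting $\gamma$ changes nothing, since by \eqref{e:regular} it is H\"older continuous with some exponent above $\alpha/2$.

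Next consider $\log\eta=\max_i(B_i-\gamma-\log T_i)$. We have $\inf\eta>0$, and for each $c>0$ the expected number of $i$ with $\sup V_i/T_i>c$ is finite. So $\log\eta$ is the maximum of finitely many of these functions. The set of times at which two of them agree is closed, and it has measure zero by Fubini's theorem. Cover it by finitely many intervals of arbitrarily small total length. On each remaining interval, $\log\eta$ coincides with one of the functions. On the covering intervals, its squared increments are at most the sum of theirs. It follows that $[U_k,U_l]_\alpha=\mathbf 1(k=l)$ for components of index $\alpha$.

For components of larger index, and for the function $t$, the normalized sums of squares tend to zero. Their cross terms vanish by the Cauchy--Schwarz inequality. To finish, split $J$ into short intervals on which the derivatives of $F$ and $H$ are nearly constant, and expand the increments to first order. The statement for $\beta<\alpha$ follows from the change of normalization.
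\end{proof}

In particular, a nonempty sum of terms $g_k(U_k)$ is not constant on any interval.

\subsection*{Iterated gradients}

Let $F$ be smooth near a point of $\R^d$. Its \emph{descendants} are $F$ and all functions obtained from it by repeated use of the operation $(F_i,F_j)\mapsto\nabla F_i\cdot\nabla F_j$. We label descendants by the expressions that produce them. Two functions $F$ and $\tilde F$ then have corresponding descendants $F_i$ and $\tilde F_i$.

\begin{lemma}\label{l:span}
Let $f(u)=\sum_{k=1}^dg_k(u_k)$ be a sum of links. For Lebesgue almost every $u$, and for every smooth transformation $\psi$ defined near $f(u)$, the gradients at $u$ of the descendants of $\psi\circ f$ span $\R^d$.
\end{lemma}

\begin{proof}
Define $g_{k,0}=g_k$ and $g_{k,p+1}=g_k'\,g_{k,p}'$. The descendants $f_0=f$ and $f_{p+1}=\nabla f\cdot\nabla f_p$ satisfy
\begin{equation}\label{e:fp}
f_p(u)=\sum_kg_{k,p}(u_k),\qquad \partial_kf_p(u)=g_{k,p+1}(u_k)/g_k'(u_k).
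\end{equation}
Let $\zeta$ solve $\zeta'(\tau)=g_k'\{\zeta(\tau)\}$, and put $Q=(\zeta')^2$. Induction on $p$ gives
\begin{equation}\label{e:flow}
Q^{(p)}(\tau)=g_{k,p+1}\{\zeta(\tau)\},\qquad p\ge0 .
\end{equation}

We claim that $g_{k,1},g_{k,2},\dots$ are linearly independent. Since $g_k'$ is positive and bounded on left half-lines, $\zeta$ exists for all $\tau\le0$, and $\zeta\to-\infty$ as $\tau\to-\infty$. Hence $Q\to0$. By \eqref{e:flow}, a linear relation would make $Q$ solve a linear differential equation with constant coefficients. A solution of such an equation that tends to zero does so exponentially fast. Then $\zeta'=\sqrt Q$ would be integrable on $(-\infty,0]$, contradicting $\zeta\to-\infty$.

It follows that, as $u_k$ varies, the sequences $(g_{k,p}(u_k))_{p\ge1}$ span a space of infinite dimension. We can therefore choose $u_1,\dots,u_d$ in turn so that the $d$ sequences are linearly independent. By \eqref{e:fp}, some $d\times d$ minor of $(\partial_kf_p)$ is nonzero at that point. This minor is analytic, so it is nonzero almost everywhere.

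Finally, consider the functions that are, near $u$, smooth functions of finitely many descendants of $\psi\circ f$. This class contains $f$, and by the chain rule it is closed under inner products of gradients. So it contains every $f_p$. Each $\nabla f_p(u)$ is therefore in the span of the gradients of the descendants of $\psi\circ f$.
\end{proof}

\begin{lemma}\label{l:rigid}
Let $F$ and $\tilde F$ be smooth near the origins of $\R^d$ and $\R^{\tilde d}$. Suppose that $F_i(0)=\tilde F_i(0)$ for all corresponding descendants, and that the families $\{\nabla F_i(0)\}$ and $\{\nabla\tilde F_i(0)\}$ span their spaces. Then $d=\tilde d$, and there is an orthogonal matrix $O$ such that $F(x)$ and $\tilde F(Ox)$ have the same Taylor series at $0$.
\end{lemma}

\begin{proof}
Inner products of the gradients are values of descendants, so the two spanning families have the same Gram matrix. Hence $d=\tilde d$, and an orthogonal $O$ maps the first family to the second. Forming descendants commutes with orthogonal changes of variable. After replacing $\tilde F$ by $\tilde F\circ O$, we have $\nabla F_i(0)=\nabla\tilde F_i(0)=:v_i$ for all $i$.

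Suppose that, for some $p\ge2$, no difference $F_i-\tilde F_i$ has a Taylor term of degree below $p$. We have just shown this for $p=2$. Let $P_i$ be the term of degree $p$, and let $D_i$ denote differentiation in the direction $v_i$. The function
\[
\nabla F_i\cdot\nabla F_j-\nabla\tilde F_i\cdot\nabla\tilde F_j
\]
is itself a difference of corresponding descendants, so its term of degree $p-1$ vanishes. That term is $D_iP_j+D_jP_i$.

Thus $S_{ijl}=D_iD_jP_l$ is symmetric in $(i,j)$ and antisymmetric in $(j,l)$. As in the classical argument for Killing fields,
\[
S_{ijl}=-S_{ilj}=-S_{lij}=S_{lji}=S_{jli}=-S_{jil}=-S_{ijl},
\]
so $S_{ijl}=0$. Since the $v_i$ span $\R^d$, all second derivatives of $P_l$ vanish. As $P_l$ is homogeneous of degree $p\ge2$, it is zero. Induction on $p$ completes the proof.
\end{proof}

\subsection*{Matching the links}

\begin{lemma}\label{l:match}
Let $f=\sum_{k=1}^dg_k$ and $\tilde f=\sum_{k=1}^d\tilde g_k$ be sums of links in separate coordinates. Let $O$ be orthogonal and $\psi$ a smooth transformation. Suppose that $\psi\{f(u+x)\}$ and $\tilde f(\tilde u+Ox)$ have the same Taylor series at $x=0$, and that either $d\ge2$ or $\psi$ is affine. Put $a=\psi'\{f(u)\}$. Then $\psi''\{f(u)\}=0$ and, after renumbering,
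\[
\tilde g_k(\tilde u_k+y)=a\,g_k(u_k+y)\qquad\text{for all }k\text{ and all }y\in\R .
\]
\end{lemma}

\begin{proof}
Write $e(x)=f(u+x)$ and $h(x)=\tilde f(\tilde u+Ox)$. The function $\nabla h-\psi'(e)\nabla e$ vanishes to infinite order at $0$, and hence so do the functions $\partial_ih\,\partial_je-\partial_jh\,\partial_ie$. The latter are analytic, so they vanish on $\R^d$. Neither gradient is ever zero. Therefore $\nabla h=\mu\nabla e$ for an analytic function $\mu$ with no zeros. Since $\mu(0)=a$, the function $\mu$ is positive.

The derivative of a link takes all sufficiently small positive values. So the directions of $\nabla e$ fill the open positive orthant, and those of $\nabla h$ fill its image under $O^\top$. These two sets coincide, which forces $O$ to be a permutation matrix. After renumbering,
\[
\mu(x)=\tilde g_k'(\tilde u_k+x_k)/g_k'(u_k+x_k)\qquad\text{for every }k .
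\]
If $d\ge2$, then $\mu$ is a function of $x_1$ alone and also of $x_2$ alone, so it is constant. If $\psi$ is affine, then $\mu$ has a constant Taylor series, so it is again constant. Integrating from $-\infty$ gives the identity between the links. Hence $h=ae$, and comparing second derivatives at $0$ gives $\psi''\{f(u)\}=0$.
\end{proof}

\begin{lemma}\label{l:links}
Let $g=\lambda\phi(\sigma\,\cdot)$ and $\tilde g=\tilde\lambda\tilde\phi(\tilde\sigma\,\cdot)$ be links, and suppose that $\tilde g(u+b)/g(u)\to a\in(0,\infty)$ as $u\to-\infty$. Then $\phi=\tilde\phi$, $\sigma=\tilde\sigma$ and $\tilde g(\cdot+b)=ag$. Unless the type is inverted, $\tilde\lambda=a\lambda$.
\end{lemma}

\begin{proof}
As $z\to-\infty$,
\[
\log\phi_I(z)=z,\qquad
\log\phi_G(z)=-z^2/2-\log|z|+O(1),\qquad
\log\phi_M(z)=-e^{-z}+o(1).
\]
The difference $\log\tilde g(u+b)-\log g(u)$ stays bounded. This requires equal types and equal scales. For the last two types it also requires $b=0$. In all three cases the ratio is then constant, and in the last two it equals $\tilde\lambda/\lambda$.
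\end{proof}

\subsection*{Completion of the proof}

Group the components of each mixture by index. For fixed $t$, the vector of the $U_k(t)$ in a group has a density. We may thus fix an outcome at which Lemma \ref{l:chain} holds for both mixtures, and Lemma \ref{l:span} applies to every group at every rational time. The excluded null set does not depend on $\psi$ or on the interval.

Suppose that $\tilde X=\psi(X)$ on $I$. By Lemma \ref{l:chain}, the least index of $X$ is the smallest $\beta$ for which $[\psi(X),\psi(X)]_\beta$ is nonzero. The same holds for $\tilde X$, so the two least indices agree. Call this index $\alpha$, and write
\[
X=f(U)+m,\qquad \tilde X=\tilde f(\tilde U)+\tilde m ,
\]
where $U$ and $\tilde U$ contain the components of index $\alpha$.

Apply $[\cdot,\cdot]_\alpha$ repeatedly to the common path $\psi(X)=\tilde X$. By Lemma \ref{l:chain}, for each $t\in I$ the descendants of $\psi\{f+m(t)\}$ at $U(t)$ equal the corresponding descendants of $\tilde f+\tilde m(t)$ at $\tilde U(t)$. Lemmas \ref{l:span} and \ref{l:rigid} show that $U$ and $\tilde U$ have the same dimension $d$. They also show that, for each rational $t\in I$ and some orthogonal $O_t$, the functions
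\begin{equation}\label{e:taylor}
\psi\{f(U(t)+x)+m(t)\}\qquad\text{and}\qquad\tilde f(\tilde U(t)+O_tx)+\tilde m(t)
\end{equation}
have the same Taylor series at $x=0$. We first show that $\psi$ is affine on $X(I)$, after shrinking $I$ if necessary.

\paragraph{Case 1: $d\ge2$.} Apply Lemma \ref{l:match} to the transformation $\psi\{\cdot+m(t)\}-\tilde m(t)$. It gives $\psi''\{X(t)\}=0$ at rational $t$, and so throughout $I$ by continuity.

\paragraph{Case 2: $d=1$.} Now $f=g$ and $\tilde f=\tilde g$ are single links. Both functions in \eqref{e:taylor} have nonzero derivative, so the spanning condition is automatic. Thus the Taylor series agree at every $t\in I$, with $O_t=1$ because the links increase.

Since $X>m$, we can shrink $I$ so that $\max_Im<\min_IX$. Put $b=\tilde U-U$ and
\[
\Psi_t(y)=\tilde g\big[g^{-1}\{y-m(t)\}+b(t)\big]+\tilde m(t),\qquad y>m(t).
\]
By \eqref{e:taylor}, $\psi$ and $\Psi_t$ have the same Taylor series at $X(t)$.

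The map $(y,m,b)\mapsto\tilde g\{g^{-1}(y-m)+b\}$ is analytic on $\{y>m\}$, and $(X,m,b)(t)$ stays in a compact part of this set. Hence there is a constant $C$ with $|\psi^{(p)}|\le C^pp!$ on $X(I)$ for all $p\ge1$. So $\psi$ is analytic on the interval $X(I)$, which has positive length. It therefore equals $\Psi_t$ there, for every $t\in I$.

Because $K\ge2$, the sum $m$ is nonempty, so we can choose $t_1,t_2\in I$ with $m(t_1)<m(t_2)$. By analytic continuation, $\Psi_{t_1}=\Psi_{t_2}$ on $(m(t_2),\infty)$. The function $\Psi_{t_1}$ has a finite positive derivative $a$ at $m(t_2)$, while $\Psi_{t_2}(y)\to\tilde m(t_2)$ as $y\downarrow m(t_2)$. Taking $y=m(t_2)+g(u)$ in the difference quotient gives
\[
\tilde g\{u+b(t_2)\}/g(u)\longrightarrow a,\qquad u\to-\infty .
\]
By Lemma \ref{l:links} this ratio is constant. Hence $\Psi_{t_2}$ is affine, and so is $\psi$ on $X(I)$.

\medskip
In both cases we now have $\tilde X=aX+c$ on an interval, and we may take $\psi$ to be this affine map. Lemma \ref{l:match} then applies at rational times, whatever the value of $d$. Together with Lemma \ref{l:links}, it proves (a) and (b) for the components of index $\alpha$. It also gives $\tilde f(\tilde U)=af(U)$ at rational times, and hence at all times in the interval.

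Subtracting leaves $\tilde m=am+c$. We repeat the argument for the next index, with the same affine map, and continue in this way. The two mixtures run out of components together, because a nonempty sum is not constant. This proves the first assertion.

For the last assertion, $m=\tilde m=0$ and $d=K\ge2$. Lemma \ref{l:chain} allows dependence on $t$, so \eqref{e:taylor} holds with $\psi(\cdot,t)$ in place of $\psi$. Lemmas \ref{l:match} and \ref{l:links}, applied at one rational time, give the result. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{c:singular}]
If the laws on $I$ are not singular, there is a coupling under which $Y=\tilde Y$ on $I$ with positive probability. Extend it to the components by regular conditional distributions. On that event $\tilde X=(\tilde G^{-1}\circ G)(X)$ on $I$, and Theorem \ref{t:general} applies.
\end{proof}

\section*{Appendix B -- Proof of Theorem \ref{t:four}}

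Put $\ell_k=\lambda_k/\lambda_2$ and $\sigma^2=2\rho_T^{-\alpha}$. The design is countable, so almost sure statements hold at all its points at once.

\paragraph{Step 1: removing the margins.} Fix a site $s$ and write $X(s,t)/\lambda_2=C(t)+R_S(s,t)$, where
\[
C=\ell_1R_{ST}(s,\cdot)+\ell_3R_T(s,\cdot)+\ell_4W(s,\cdot).
\]
The function $C$ is continuous. Given $C$, the variables $R_S(s,t)$ are independent standard exponentials.

Fix $x\in\R$ and a dyadic interval $J$. Among the points $t\in J\cap2^{-\nu}\mathbb Z$, consider the proportion with $X(s,t)/\lambda_2>x$. By Hoeffding's inequality and the Borel--Cantelli lemma, it converges almost surely to the average over $J$ of
\[
\pi_x(t)=\min\{1,e^{C(t)-x}\}.
\]
The proportions are monotone in $x$ and the limit is continuous in $x$. So the convergence holds for all real $x$ simultaneously.

For a design time $t'$, put $x(t')=\max\{X(s,t'),u_s\}/\lambda_2$. The comparison \eqref{e:ranks} equals one exactly when $X(s,t)/\lambda_2>x(t')$. The censored ranks therefore determine the continuous function $\pi_{x(t')}$ for every $t'$. The values $x(t')$ are unbounded. In a fixed enumeration of the times, take the first $t'$ with $\max_t\pi_{x(t')}(t)<1$. Then $\log\pi_{x(t')}$ equals $C$ up to an additive constant.

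\paragraph{Step 2: extracting the inverted component.} The process $C$ is a mixture of three components of index $\alpha$ and scale $\sigma$. Write $C=\sum_{k\in\{1,3,4\}}g_k(U_k)$ as in Appendix A. By Lemma \ref{l:chain},
\[
\alpha=1-\lim_{\nu\to\infty}\nu^{-1}\log_2\sum(\Delta C)^2 .
\]
We can now compute $C_1=[C,C]_\alpha$ and $C_{p+1}=[C,C_p]_\alpha$, none of which involves the additive constant. By Lemma \ref{l:chain} and \eqref{e:fp}, $C_p=\sum_kg_{k,p}(U_k)$.

Fix $t$. Let $\zeta_k$ solve $\zeta_k'=g_k'(\zeta_k)$ with $\zeta_k(0)=U_k(t)$. Put $Q_k=(\zeta_k')^2$ and $Q=Q_1+Q_3+Q_4$. By \eqref{e:flow},
\[
Q^{(p)}(0)=C_{p+1}(t),\qquad p\ge0 ,
\]
so the Taylor series of $Q$ is known.

For the max-stable terms, $\phi_M'(z)=w/(e^w-1)$ with $w=e^{-z}$. This increases strictly from $0$ to $1$. For $k=1,3$, the solution $\zeta_k$ is therefore defined and analytic on all of $\R$, and tends to $+\infty$ as $\tau\to\infty$. Moreover,
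\begin{equation}\label{e:Qmax}
Q_k(\tau)=\ell_k^2\sigma^2\phi_M'\{\sigma\zeta_k(\tau)\}^2,\qquad\lim_{\tau\to\infty}Q_k(\tau)=\ell_k^2\sigma^2 .
\end{equation}

For the inverted term, $g_4'=\sigma g_4$. So $y=g_4(\zeta_4)$ satisfies $y'=\sigma^2y^2=Q_4$, with $y(0)=\ell_4W(s,t)$. Solving gives
\[
Q_4(\tau)=\frac1{\sigma^2(\tau_0-\tau)^2},\qquad\tau_0=\frac1{\sigma^2\ell_4W(s,t)} .
\]
Thus $Q$ continues analytically along the positive axis up to $\tau_0$, where $(\tau_0-\tau)^2Q(\tau)\to\sigma^{-2}$. By uniqueness of analytic continuation, its Taylor series determines $\tau_0$ and $\sigma$. It therefore determines $\ell_4W(s,t)$, and also the function $Q_1+Q_3$ on all of $\R$.

This inversion is Borel. The Taylor coefficients are continuous functions of $(\ell_1,\ell_3,\ell_4,\sigma,U(t))$, which ranges over a countable union of compact sets. Each recovered number is a continuous function of the same variables, and depends on them only through the coefficients. The coefficient sequences for which it lies in a given closed set thus form a countable union of compact sets.

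\paragraph{Step 3: separating the max-stable components.} Fix $t$ and a rational $\tau$, and let the site vary. The value $Q_1(\tau;s)$ is a continuous function of $R_{ST}(s,t)$, and so is continuous in $s$. The values $Q_3(\tau;s)$ are positive, independent and identically distributed over sites. Their essential infimum is zero, because $\zeta_3(\tau)\le\zeta_3(0)+\ell_3\sigma|\tau|$ and $\zeta_3(0)$ is unbounded below. Every neighborhood of $s$ contains infinitely many sites, so almost surely
\[
Q_1(\tau;s)=\liminf_{s'\to s}\{Q_1(\tau;s')+Q_3(\tau;s')\}.
\]
Hence $Q_1$ and $Q_3$ are known separately. By \eqref{e:Qmax}, their limits give $\ell_1$ and $\ell_3$. Their values at zero then give $R_{ST}(s,t)$ and $R_T(s,t)$, since $\phi_M'$ is strictly increasing.

Finally, $\kappa W=\ell_4W/\max(\ell_1,1,\ell_3)$. The range $\rho_T$ follows from $\sigma$ and $\alpha$. Along a spatial edge of the cube, Lemma \ref{l:chain} gives $[\log\kappa W,\log\kappa W]_\alpha=2\rho_S^{-\alpha}$, which determines $\rho_S$. \hfill$\square$

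\section*{Appendix C -- Proofs of Theorems \ref{t:info} and \ref{t:seasons}}

\begin{proof}[Proof of Theorem \ref{t:info}]
Since $V$ is continuous with mean one, $\mathcal D$ has a finite cover by sets $\mathcal D_j$ with $E\inf_{\mathcal D_j}V>0$. On $\mathcal D_j$ we have $W\le\min_iT_i/\inf_{\mathcal D_j}V_i$, and this bound is an exponential variable with finite mean. Hence $\mathcal I(\mathcal D)\le E\sup W\cdot E\sup V<\infty$.

The divergence is additive over independent copies. It cannot increase when we add an independent process or apply a statistic. On a countable product space it is the supremum of the divergences of the finite-dimensional laws. So it suffices to compare single copies of $\kappa W$ and $\tilde\kappa W$ on a finite set $D$. By rescaling, we may take $\kappa=1$ and $\tilde\kappa=1/r$.

Let $\mu$ be the intensity of the Poisson process of nonzero vectors $(V_i(x)/T_i)_{x\in D}$. Then $1/(\tilde\kappa W)=r\eta$ is the coordinatewise maximum of a Poisson process of intensity $r\mu$. Call a point \emph{extremal} if it attains the maximum in some coordinate. Almost surely each coordinate has exactly one maximizer. The $N\le|D|$ extremal points determine the maximum, so it is enough to bound the divergence between their laws.

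Consider vectors $f_1,\dots,f_k$ with positive coordinatewise maximum, such that each is the unique maximizer in some coordinate. They are the extremal points of a configuration containing them exactly when all other points lie below their maximum, apart from ties of probability zero. By the multivariate Mecke formula, the law of the extremal points, listed in random order, is given on such tuples by
\[
\frac{r^k}{k!}\,e^{-r\Lambda}\,\mu(df_1)\cdots\mu(df_k),\qquad
\Lambda=\mu\big\{f:f(x)\ge\max_if_i(x)\text{ for some }x\in D\big\}.
\]
The likelihood ratio of intensity $r\mu$ against $\mu$ is thus $r^Ne^{-(r-1)\Lambda}$.

Under intensity $\mu$ we have $\Lambda=E\{\max_DWV\mid W\}$, so $E\Lambda\le\mathcal I(\mathcal D)$. The likelihood ratio has mean one for every $r$. Differentiating from the right at $r=1$, by dominated convergence, gives $EN=E\Lambda$. The divergence between the laws of the extremal points is therefore
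\[
E\{(r-1)\Lambda-N\log r\}=(r-1-\log r)\,E\Lambda .
\]
This proves \eqref{e:kl}. Finite divergence in both directions implies equivalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:seasons}]
(a) For a positive continuous function $w$, we have $E\sup_{\mathcal D}wV=-\log P(W>w\text{ on }\mathcal D)$. So $\mathcal I(\mathcal D)$ depends only on the law of $W$ on $\mathcal D$. It is also monotone and subadditive in $\mathcal D$. Cover the unit cube by $M$ boxes with sides $\rho_S$, $\rho_S$ and $\rho_T$. By stationarity and rescaling, these boxes have a common value $\mathcal I=c_\alpha$ that depends only on $\alpha$. The unit cube therefore has $\mathcal I\le c_\alpha M$.

Take $G_s(x)=x/\max(\lambda_1,\lambda_2,\lambda_3)$, so that $Y=A+\kappa W$ by \eqref{e:reduction}. Compare $\kappa=1-\varepsilon$ with $\tilde\kappa=1+\varepsilon$. As a function of $\varepsilon$, the quantity $r-1-\log r$ vanishes at zero and has derivative
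\[
\frac{4\varepsilon}{(1+\varepsilon)^2(1-\varepsilon)}\le4\varepsilon,\qquad0\le\varepsilon\le1/2 .
\]
By \eqref{e:kl}, the divergence is at most $2c_\alpha nM\varepsilon^2$. Pinsker's inequality bounds the total variation distance by $\varepsilon\sqrt{c_\alpha nM}$. The two error probabilities of any test sum to at least one minus this distance.

(b) The ratio $\hat\kappa/\kappa$ is an average of $nM$ standard exponential variables, so it has mean one. For two points $x$ and $y$, put $L(w)=E\max\{wV(x),(1-w)V(y)\}$, which lies in $[1/2,1]$ for $0\le w\le1$. Integrating the joint survival function of $W(x)$ and $W(y)$ gives
\[
\mathrm{Cov}\{W(x),W(y)\}=\int_0^1\{L(w)^{-2}-1\}\,dw\le6\int_0^1\{1-L(w)\}\,dw .
\]
With $\gamma$ evaluated at the lag between $x$ and $y$,
\[
1-L(w)=E\min\{wV(x),(1-w)V(y)\}\le\tfrac12E\sqrt{V(x)V(y)}=\tfrac12e^{-\gamma/4}.
\]
Summing over the lattice gives $\mathrm{Var}(\hat\kappa/\kappa)\le C_\alpha/(nM)$, where
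\[
C_\alpha=3\sum_{i\in\mathbb Z^2}\sum_{j\in\mathbb Z}\exp\{-(\|i\|^\alpha+|j|^\alpha)/4\}<\infty .
\]
If $\kappa\le1-\varepsilon$, an error requires $\hat\kappa/\kappa\ge1+\varepsilon$. If $\kappa\ge1+\varepsilon$, it requires $\hat\kappa/\kappa\le1-2\varepsilon/3$. By Chebyshev's inequality the risk is at most $(1+9/4)\,C_\alpha/(nM\varepsilon^2)$.
\end{proof}

\section*{Appendix D -- Proof of Proposition \ref{p:gpd}}

Rescale the weights and the functions $G_s$ so that $\lambda_2=\tilde\lambda_2=1$. Suppose that the laws are not singular, and couple the models so that their data agree with positive probability. By Theorem \ref{t:four}, $\lambda_1=\tilde\lambda_1$ and $\lambda_3=\tilde\lambda_3$.

On the event that the data agree, Theorem \ref{t:four} shows that the function $C$ of Appendix B at the given site $s$ is the same in both models. With no censoring, $X(s,t')=C(t')-\log\pi_{x(t')}(t')$, so $X(s,\cdot)=\tilde X(s,\cdot)$ on the design. These values are dense in a half-line, and $G_s=\tilde G_s$ at each of them.

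Let $H_\lambda$ be the distribution function of $X(s,t)$. Let $q_\xi(p)=\{(1-p)^{-\xi}-1\}/\xi$, with the usual limit at $\xi=0$. A generalized Pareto tail of shape $\xi$ means that $G_s$ is an increasing affine function of $q_\xi\circ H_\lambda$ on a half-line. Hence, for constants $b$ and $c>0$,
\[
q_\xi\{H_\lambda(x)\}=b+c\,q_{\tilde\xi}\{H_{\tilde\lambda}(x)\}
\]
for all large $x$. Both sides are analytic on $(0,\infty)$, so the identity holds there. Letting $x\downarrow0$ gives $b=0$.

Now $q_\xi(p)=p+O(p^2)$ as $p\to0$, and convolving four exponential densities gives
\[
H_\lambda(x)=\frac{x^4}{24\lambda_1\lambda_2\lambda_3\lambda_4}\Big\{1-\frac x5\sum_{k=1}^4\lambda_k^{-1}+O(x^2)\Big\},\qquad x\downarrow0 .
\]
Comparing the ratios of the coefficients of $x^5$ and $x^4$ gives $\sum_k\lambda_k^{-1}=\sum_k\tilde\lambda_k^{-1}$. Thus $\lambda_4=\tilde\lambda_4$ and $\kappa=\tilde\kappa$, a contradiction. \hfill$\square$

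\end{document}
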